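# Undecidability of Disentangled Representation Learning in Causal Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether latent causal variables can be recovered from a nonlinear mixture depends on the latent graph and on the interventions behind the data. Li, Pan and Bareinboim made this an algorithmic problem: read the graph and the intervention targets, and return the causal disentanglement map. They gave sufficient criteria and asked for a complete characterization. We prove that no effective one exists. On one fixed graph with 26 nodes, the collections of targets that guarantee full disentanglement are not recursively enumerable, so no algorithm or calculus is both sound and complete. This holds for smooth positive densities, without confounding, under a standard sufficient-change assumption and its local strengthenings. When the diagram is not known exactly, *generic* identifiability is undecidable too. It is enough that the learner has two candidate diagrams, or one diagram that is correct but not minimal.

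## 1 Introduction

When causal variables are observed, the basic identification problems have complete solutions. An algorithm reads a diagram and a list of experiments, and fails only if two models agree on the data and disagree on the query [2, 3]. Causal representation learning has no such theory. Its results concern particular families of environments and give sufficient conditions, sometimes with matching ambiguities [4–9].

Li, Pan and Bareinboim [1] posed the general problem. Their input is a latent diagram and an arbitrary collection of soft and perfect interventions, with indices recording which mechanisms coincide. Their output is the *causal disentanglement map* (CDM), which records the true variables on which each learned variable may depend. Their algorithm, CRID, applies three sufficient criteria, and completeness is left open [1, App. G.5]. Table 1 summarizes the situation.

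| Work | Variables | Environments | Result |
|---|---|---|---|
| [2, 3] | Observed | Observations or experiments | Complete algorithms for causal effects |
| [4–9] | Latent | Restricted families | Identifiability conditions |
| [1] | Latent | Arbitrary targets | Sufficient criteria for the CDM |
| **This paper** | Latent | Arbitrary targets | No complete algorithm or calculus |

Table 1: Identification as an algorithmic problem.

The obstacle is that shared mechanisms make the table of intervention targets behave like the multiplication table of a group. We use this to prove two results.

1. **The CDM is not computable** (Thm. 1, Cor. 1). Even on a fixed, known, unconfounded graph, no effective system of sound rules derives all true disentanglement statements.
2. **Genericity does not help if the diagram is uncertain** (Thms. 2 and 3, Cor. 2). No algorithm distinguishes instances where every sufficiently changing model is identified from instances where a nonempty open set of models is not.

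All proofs are in Appendix A.

**Preliminaries.** Smooth means $C^\infty$, and $\Phi$ is the standard normal distribution function. The *family* of a node consists of the node and its parents.

A diffeomorphism $\phi$ of $\mathbb R^d$ *preserves* a set $S$ of variables if the coordinates $\phi_S$ depend only on $v_S$. Its Jacobian is then block triangular, so $\phi^{-1}$ also preserves $S$ and $\phi_S$ is a diffeomorphism of $\mathbb R^S$. Preserved sets are closed under unions and intersections.

A word in the generators of a group *survives* if it is nontrivial in some finite quotient. Otherwise it *dies*. We abbreviate "recursively enumerable" to r.e. and use two published facts.

**Fact 1** (Slobodskoi [10], as stated in [11, Thm. 2.1]). *There is a finitely presented group $\Gamma$ whose surviving words form a set that is r.e. but not recursive.*

We fix this $\Gamma$. Its dying words are not r.e.

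**Fact 2** (Malcev [12]). *In a finitely generated group of invertible real matrices, every nontrivial element is nontrivial in some finite quotient.*

## 2 Modeling Disentanglement as a Decision Problem

It suffices to work with the unconfounded, single-domain case of [1].

**Definition 2.1** (Designs and models). A *design* consists of a DAG on real variables $V_1,\dots,V_d$, a finite set of environments, and a *label* $\lambda_i(k)$ for each variable $V_i$ and environment $k$. Labels are soft unless marked perfect.

A *model* assigns to each label of $V_i$ a smooth positive conditional density of $V_i$ given its parents. For a perfect label, this density does not depend on the parents. Environment $k$ has density
$$p^k(v)=\prod_i p_{i,\lambda_i(k)}(v_i\mid \mathrm{pa}_i).\qquad\square$$

Labels are the mechanism indices $\{b\}$ in the intervention targets of [1]. Two models with invertible mixing functions $f,\hat f$ generate the same data when $\hat f^{-1}\circ f$ is an equivalence in the following sense.

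**Definition 2.2** (Equivalence and disentanglement). An *equivalence* between two models is a smooth diffeomorphism $\phi$ that pushes $p^k$ forward to $\hat p^k$ for every $k$. It is *elementwise* if it preserves every $\{V_i\}$. It *recovers* $V_i$ if some coordinate $\phi_j$ depends on $v_i$ alone. $\square$

Our identifiability statements conclude that $\phi$ is elementwise. Our non-identifiability statements exhibit a variable that is not recovered. The results therefore hold whichever permutations one tolerates.

**Assumption 1** (Sufficient changes). *The true model satisfies the following.*

*(a) Environments whose labels are not all the same have different densities.*

*(b) Let $T$ be a set of nodes with disjoint families. Let $n$ count the first- and second-order partial derivatives that involve only one of these families. Suppose that environments $k_0,\dots,k_L$, with $L\ge n$, agree outside $T$ and give each member of $T$ pairwise different soft labels. Then, on a dense set of points, the vectors of these derivatives of $\log(p^{k_l}/p^{k_0})$, $1\le l\le L$, span $\mathbb R^n$.*

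Part (a) is a weak form of Assumption 3 of [1]. Wherever we use part (b), it is the second-order condition in their Assumption 4. We also allow much stronger assumptions.

**Definition 2.3** (Locally generic models). Consider polynomials with rational coefficients in finitely many partial derivatives of the functions $\log(p^k/p^l)$. A model is *locally generic* if each such polynomial that is nonzero at some point for some model of the design is nonzero almost everywhere for this model. $\square$

**Remark 1.** The derivatives of the mechanisms at a point can be varied independently, so locally generic models satisfy Assumption 1. They also satisfy, almost everywhere, each rank condition of [1, Assumption 4] that the design permits. This qualification is needed because some designs make a rank condition impossible [1, Ex. 9].

**Remark 2.** We give the models of a design the topology in which log-mechanisms converge uniformly and their derivatives converge locally uniformly. It is completely metrizable. A property is *generic* if it fails only on a meagre set. Assumption 1 is generic: requiring one of its conditions to hold somewhere in a given rational ball defines an open set, and compactly supported perturbations show that this set is dense.

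**Problem Statement.** Fix a regularity assumption on the true model. A design is *identifiable* if every equivalence from a regular model of the design to any model of the design is elementwise. This is Def. 2.3 of [1], required for all pairs of variables and all regular true models. The task is to recognize the identifiable designs.

## 3 Graphical Encoding of Group Relations

From a word in $\Gamma$, compute a finite alphabet $\Lambda$, with distinct letters $e,u$, and a set $\mathcal R\subseteq\Lambda^3$ such that:

- $\Gamma=\langle\Lambda\mid xy=z\text{ for }(x,y,z)\in\mathcal R\rangle$;
- $\mathcal R$ contains $(e,x,x)$ and $(x,e,x)$ for every $x\in\Lambda$;
- $u$ represents the given word.

To do this, introduce letters for the generators, their inverses, and all prefixes of the relators and of the word. We also write $u$ for the word.

**Types.** We first specify requirements on laws $P_t$ of three variables $A,B,C$. The index $t$ is called a *type*. There are five types for each $r=(x,y,z)\in\mathcal R$, and one further type $o$. The table assigns names to some of their pair marginals.

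| Type | $AB$ | $BC$ | $AC$ |
|---|---|---|---|
| $r_B$ | $K_x$ | $L_y$ | $M_z$ |
| $r_A$ | $K_x$ | $L'_y$ | $M_z$ |
| $r_C$ | $K'_x$ | $L_y$ | $M_z$ |
| $r'_B$ | | | $O$ |
| $r'_A$ | | $O$ | |
| $o$ | | $O$ | $O$ |

- **(R1)** The law of $A$ is the same for all types, and so is the law of $C$.
- **(R2)** Equal names in a column indicate equal marginals.
- **(R3)** $C\perp\!\!\!\perp(A,B)$ under $P_o$.
- **(R4)** $A\perp\!\!\!\perp B\mid C$ under the types $r_C,r'_A,r'_B$.
- **(R5)** The law of $C$ given $(A,B)$ is the same under $r_A$ and $r'_A$, and the same under $r_B$ and $r'_B$.

**Core environments.** Each of the following environments carries a type.

- Environments $0$ and $1$ have type $o$.
- The tests $\tau_0$ and $\tau_1$ have types $(e,e,e)'_A$ and $(e,u,u)'_A$.
- Each type listed in (R4) gets one new environment, called an *(R4) environment*.
- Any two types with the same $AC$ name get a new pair of environments, one of each type, called an *$AC$ pair*. The *$BC$ pairs* are defined likewise.

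Every type occurs. We define two designs on these environments, with variables $A,B,C,W,Z_A,Z_B$.

**Design $\mathsf I$.** The roots are $C,W,Z_A,Z_B$. The parents of $A$ are $Z_A,C,W$, and those of $B$ are $Z_B,C,W$.

- Each of $A,B,C$ has a single label.
- $W$ has label $\omega_1$ in environments $1$ and $\tau_1$, and label $\omega_0$ elsewhere. We use the same symbols for its densities.
- $Z_A$ has a separate label in each environment, except that $0$ and $1$ share a label, and so do the members of each $AC$ pair.
- $Z_B$ is labelled in the same way, using the $BC$ pairs.

**Design $\mathsf{II}$.** The variables $A,B,C,W$ form a complete DAG in this order. The parents of $Z_A$ are $A,C,W$, and those of $Z_B$ are $B,C,W$.

- $A$ has a single label.
- The label of $B$ is the $AB$ name of the type, or the type itself if it has no such name.
- The label of $C$ is the type, with $r'_A$ identified with $r_A$ and $r'_B$ with $r_B$. The label $o$ is perfect.
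- $W$ has a separate label in each environment, except that $\tau_0$ and $\tau_1$ share one. Its labels in $0$, $1$ and the (R4) environments are perfect.
- $Z_A$ and $Z_B$ have the same labels as in $\mathsf I$.

In both designs, environments $0$ and $1$ differ only at $W$. Whether that intervention can have any effect depends on $u$.

**Proposition 1** (Dying words forbid a change). *If $u$ dies and a family $(p^k)$ is a model of both $\mathsf I$ and $\mathsf{II}$, then $p^0=p^1$.* $\square$

**Proposition 2** (Surviving words permit all small changes). *Suppose $u$ survives. Fix reference densities for the root labels of $\mathsf I$, with $\omega_1=\omega_0$, such that the densities of $Z_A$ are linearly independent and so are those of $Z_B$. Then there is $\delta>0$ with the following property.*

*Any root densities whose logarithms are uniformly within $\delta$ of the reference ones can be completed, by mechanisms for $A$ and $B$, to a model of $\mathsf I$ that is also a model of $\mathsf{II}$. If the root densities are real-analytic, so are all mechanisms.* $\square$

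Next we add variables that restrict how an equivalence can mix the core.

**Definition 3.1** (Tagged designs). Take a design $\mathsf D$ on the six core variables and the core environments. Add seven childless *tags* $Y_j$ with parent sets $S_j$, where $j$ is a core variable or the symbol $*$. The set $S_*$ is the whole core.

- The *narrow* tagging has $S_V=\{V\}$ for each core variable $V$.
- The *wide* tagging is the same, except that $S_A=\{A,Z_A,C,W\}$ and $S_B=\{B,Z_B,C,W\}$.

Each tag has one default label in the core environments, except that $Y_*$ receives a new label in each core environment other than $0$ and $1$.

For each $j$, add 70 *calibration environments*, each repeating environment $0$ with a new label on $Y_j$. Also add two *cut environments*, each repeating environment $0$ with new labels on all tags. The tag labels in the $c$-th cut environment are perfect. We denote the result by $\mathrm{Nar}_c(\mathsf D)$ or $\mathrm{Wid}_c(\mathsf D)$, where $c\in\{1,2\}$.

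The *sum* $\oplus$ of two tagged designs is their disjoint union over the same environments. $\square$

A tagged design has 13 variables, and its graph does not depend on $u$. Call an equivalence between models of tagged designs *aligned* if it preserves every $S_j$ and every $S_j\cup\{Y_j\}$.

**Proposition 3** (Tags confine equivalences). *Suppose all designs involved are narrow, or all are wide. In (a) and (b), let $\phi$ be an equivalence from a model satisfying Assumption 1.*

*(a) If both models belong to tagged designs, then $\phi$ is aligned.*

*(b) If both belong to sums, then $\phi$ is a product of two aligned equivalences, which either keep the summands in place or exchange them.*

*(c) An aligned equivalence between models of tagged designs with the same index $c$ preserves every $\{Y_j\}$.* $\square$

## 4 Algorithmic Limits of Causal Disentanglement

The first theorem concerns a single known diagram, as in [1].

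**Theorem 1** (Known diagram). *Let $\mathcal D_u=\mathrm{Nar}_1(\mathsf I)\oplus\mathrm{Nar}_2(\mathsf{II})$. This design is computable from $u$ and has a fixed graph on 26 nodes.*

*(i) If $u$ dies, every equivalence from a model of $\mathcal D_u$ satisfying Assumption 1 to a model of $\mathcal D_u$ is elementwise.*

*(ii) If $u$ survives, some real-analytic, locally generic model of $\mathcal D_u$ has an equivalence to a model of $\mathcal D_u$ that recovers none of the 14 tags.* $\square$

**Corollary 1** (No complete algorithm or calculus). *Fix any regularity assumption that implies Assumption 1 and holds for all real-analytic, locally generic models. The identifiable designs on this graph are not r.e. Hence the CDM is not computable, and no sound calculus with mechanically checkable derivations proves all true statements "$V_i$ is ID with respect to $V_j$".* $\square$

Theorem 1 treats the worst case over regular models. The next two theorems allow the true model to be generic. Let $\mathsf I_0$ be $\mathsf I$ with all edges deleted, and let $\mathsf I_{00}$ be $\mathsf I_0$ with the two labels of $W$ merged.

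**Theorem 2** (Two candidate diagrams). *Let $\mathcal T_u=\mathrm{Wid}_1(\mathsf I_0)$ and $\mathcal T'_u=\mathrm{Wid}_1(\mathsf{II})$.*

*(i) Suppose $u$ dies and a model of $\mathcal T_u$ satisfies Assumption 1. It is equivalent to no model of $\mathcal T'_u$, and all its equivalences to models of $\mathcal T_u$ are elementwise.*

*(ii) Suppose $u$ survives. Every model in a nonempty open set of models of $\mathcal T_u$ has an equivalence to a model of $\mathcal T'_u$ that does not recover $A$.* $\square$

**Theorem 3** (One conservative diagram). *Let the true design be $\mathcal T_u\oplus\mathrm{Wid}_1(\mathsf I_{00})$, and let the learner assume $\mathcal T_u\oplus\mathcal T'_u$. Every model of the true design is a model of the assumed one.*

*(i) If $u$ dies and the true model satisfies Assumption 1, every equivalence to a model of the assumed design preserves each of the 13 variables of the first summand.*

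*(ii) If $u$ survives, every model in a nonempty open set of true models has such an equivalence that does not recover the variable $A$ of the first summand.* $\square$

**Corollary 2** (Generic identifiability). *The positive instances of each of the following problems are not r.e.*

1. *Given two designs, does a generic model of the first produce data that the second cannot fit?*
2. *Given two designs, is a generic model of the first fully disentangled when the learner may fit either?*
3. *Given a true design, an assumed design containing all its models, and a variable, is that variable recovered by every fit, for a generic true model?* $\square$

## 5 Conclusions

The completeness question of [1] has a negative answer. Every sound procedure that reads a latent diagram and intervention targets misses some true disentanglement statements. Local conditions on how the distributions change do not remove this limit, and neither does genericity when the diagram is uncertain. One case remains open: generic identifiability when the assumed design is exactly the true one.

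# Appendix

## A Proofs

### A.1 Dying words - Proof of Proposition 1

**Step 1: the requirements hold.** By design $\mathsf{II}$, the law of $(A,B,C)$ in an environment depends only on its type. This design also gives (R1) for $A$, the $AB$ column of (R2), (R3) and (R5).

Design $\mathsf I$ gives (R1) for $C$. The members of an $AC$ pair share the labels of $A$ and of all its ancestors in $\mathsf I$. This gives the $AC$ column of (R2), and the $BC$ column follows likewise.

In an (R4) environment, $\mathsf I$ gives $A\perp\!\!\!\perp B\mid(C,W)$ and $\mathsf{II}$ gives $W\perp\!\!\!\perp(A,B,C)$. Together these give (R4).

**Step 2: three Markov chains.** Under $r'_B$, (R2) and (R3) give $A\perp\!\!\!\perp C$. With (R4), this yields $A\perp\!\!\!\perp(B,C)$. So the mechanism of $C$ does not depend on $A$, and by (R5) the type $r_B$ is a Markov chain $A-B-C$.

In the same way, $B\perp\!\!\!\perp(A,C)$ under $r'_A$, and $r_A$ is a chain $B-A-C$. By (R4), $r_C$ is a chain $A-C-B$.

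Let $\mu_A,\mu_C$ be the common laws of $A,C$. The law $\mu_B$ of $B$ is the same in all these chains. Indeed, $r_A$ and $r_C$ share a marginal involving $B$ with $r_B$, and the names $K_x,L_e$ link $r_B$ through $(x,e,x)_B$ to $(e,e,e)_B$.

Identify each named marginal with its conditional expectation operator:
$$K_x,K'_x:L^2(\mu_B)\to L^2(\mu_A),\qquad L_y,L'_y:L^2(\mu_C)\to L^2(\mu_B),\qquad M_z:L^2(\mu_C)\to L^2(\mu_A).$$
For $(x,y,z)\in\mathcal R$, the three chains give
$$M_z=K_xL_y,\qquad L'_y=K_x^*M_z,\qquad K'_x=M_zL_y^*.$$
Since $M_x=K_xL_e$, we have $M_x^*M_z=L_e^*L'_y$. Comparing with the triple $(e,y,y)$ gives
$$M_x^*M_z=M_e^*M_y.\tag{1}$$
In particular, $P:=M_x^*M_x$ does not depend on $x$. The triple $(e,x,x)$ gives $M_xM_x^*=M_xL_x^*K_e^*=K'_eK_e^*$, so
$$M_xM_x^*=M_eM_e^*.\tag{2}$$

**Step 3: $M_e$ is compact.** Take an environment of type $(e,e,e)_B$. Let $\zeta$ be its density of $Z_A$, and let $\zeta_0$ be the density of $Z_A$ in environment $0$. By design $\mathsf I$, one positive linear map sends $\zeta$ and $\zeta_0$ to the respective laws of $(A,C)$. By (R3), the image of $\zeta_0$ is $\mu_A\otimes\mu_C$.

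Split $\zeta$ into $\min(\zeta,n\zeta_0)$ and a remainder of mass $\eta_n$. Since $\zeta_0>0$, we have $\eta_n\to0$. The image of the first part has density at most $n$ with respect to $\mu_A\otimes\mu_C$, so it defines a Hilbert–Schmidt operator.

The image $\sigma_n$ of the remainder has $A$-marginal at most $\mu_A$ and $C$-marginal $\eta_n\mu_C$. By Cauchy–Schwarz,
$$\Big|\int f(a)g(c)\,d\sigma_n\Big|\le\sqrt{\eta_n}\,\|f\|\,\|g\|.$$
Thus $M_e$ is a norm limit of compact operators.

**Step 4: $M_u=M_e$.** Let $H$ be an eigenspace of $P$ with eigenvalue $s>0$. By Step 3, it is finite-dimensional. By (2),
$$PM_e^*M_x=M_e^*M_xM_x^*M_x=M_e^*M_xP.$$
So $U_x=s^{-1}M_e^*M_x$ maps $H$ to itself. On $H$, equations (1) and (2) give $U_x^*U_x=s^{-2}P^2=I$ and, for $(x,y,z)\in\mathcal R$,
$$U_xU_y=s^{-2}M_e^*M_xM_x^*M_z=s^{-2}PM_e^*M_z=U_z.$$
Hence $x\mapsto U_x$ defines a representation of $\Gamma$ on $H$. Since $u$ dies, Fact 2 gives $U_u=I$. For $f\in H$,
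$$\|(M_u-M_e)f\|^2=2s\|f\|^2-2s\langle U_uf,f\rangle=0.$$
Both operators also vanish on $\ker P$. The spectral theorem gives $M_u=M_e$.

**Step 5: the tests.** Under $r'_A$, the variable $B$ is independent of $(A,C)$ and has the same law as under $o$. By (R1) and (R5), the $AC$ marginal is $M_z$.

So $(A,B,C)$ has the same law in $\tau_0$ and $\tau_1$. These environments share the mechanism of $W$ in $\mathsf{II}$, so $W$ has the same law in both. In $\mathsf I$, this says $\omega_0=\omega_1$, and therefore $p^0=p^1$. $\square$

### A.2 Surviving words - Proof of Proposition 2

Let $A,B$ take values in $(0,1)$, and send them to $\mathbb R$ by $\Phi^{-1}$ at the end. Reparametrize $C$ and $W$ so that the law of $C$ and $\omega_0$ are uniform on $(0,1)$. Then $\omega_1=1+\rho$, where $\int\rho=0$ and $\sup|\rho|\le e^{2\delta}-1$.

**Step 1: laws for the types.** A finite quotient in which $u$ is nontrivial gives a unitary representation $U$ of $\Gamma$ on some $\mathbb C^n$, with $U_u\ne I$. Choose an orthonormal basis in which $U_u$ is diagonal, with first entry $\theta\ne1$. Put
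$$E(s)=(e^{2\pi ijs})_{j=1}^n,\qquad k_x(s,t)=2\,\mathrm{Re}\big(E(s)^*U_xE(t)\big).$$
Each $k_x$ has zero integral in each argument. Since $\int EE^*=I$ and $\int EE^{\mathsf T}=0$,
$$\int_0^1k_x(s,t')k_y(t',t)\,dt'=k_{xy}(s,t),\qquad k_x(t,s)=k_{x^{-1}}(s,t).\tag{3}$$
For small $\varepsilon>0$, define
$$\begin{aligned}
P_{r_B}&=(1+\varepsilon k_x(a,b))(1+\varepsilon k_y(b,c)),&P_{r'_B}&=1+\varepsilon k_y(b,c),\\
P_{r_A}&=(1+\varepsilon k_x(a,b))(1+\varepsilon^2k_z(a,c)),&P_{r'_A}&=1+\varepsilon^2k_z(a,c),\\
P_{r_C}&=(1+\varepsilon^2k_z(a,c))(1+\varepsilon k_y(b,c)),&P_o&=1.
\end{aligned}$$
All univariate marginals are uniform. By (3), the marginals named $K_x,L_y,M_z,K'_x,L'_y,O$ are, respectively,
$$1+\varepsilon k_x,\quad1+\varepsilon k_y,\quad1+\varepsilon^2k_z,\quad1+\varepsilon^3k_x,\quad1+\varepsilon^3k_y,\quad 1.$$
So (R1)–(R5) hold, and these laws respect the labels of $A,B,C$ in $\mathsf{II}$.

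**Step 2: adding $W$.** Consider an environment of type $t$, and let $\omega$ be its density of $W$ in $\mathsf I$. We construct conditional densities $\alpha(a\mid c,w)$ and $\beta(b\mid c,w)$ such that $\omega\alpha\beta$ has $(A,B,C)$-marginal $P_t$.

*Environments $0$ and $1$, and the (R4) environments.* Take $\alpha=P_t(a,c)$ and $\beta=P_t(b,c)$. Then $W$ is independent of $(A,B,C)$, as $\mathsf{II}$ requires.

*$AC$ pairs.* Put
$$\Delta(a,b,c)=P_t(a,b,c)-P_t(a,c)P_t(b,c).$$
This function is $O(\varepsilon)$. In each of $a$ and $b$, it is a trigonometric polynomial of degree at most $2n$ with zero integral. The kernel $D(a,w)=2\sum_{j=1}^{2n}\cos2\pi j(a-w)$ reproduces such polynomials. Set
$$\alpha=P_t(a,c)+\varepsilon^{1/2}D(a,w),\qquad\beta=P_t(b,c)+\varepsilon^{-1/2}\Delta(w,b,c).$$
Both are normalized, and
$$\int\alpha\beta\,dw=P_t(a,c)P_t(b,c)+\Delta(a,b,c)=P_t(a,b,c).$$
The two members of the pair have the same $\alpha$. For $BC$ pairs, exchange the roles of $a$ and $b$.

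*Tests.* Put
$$h(a,c)=\frac{\varepsilon^2-\cos2\pi(c-a)}{\varepsilon^2(1-\mathrm{Re}\,\theta)}.$$
The integral $\int\cos2\pi(c-a)\,k_x(a,c)\,da$ equals $1$ for $x=e$ and $\mathrm{Re}\,\theta$ for $x=u$. Hence $\int h\,(1+\varepsilon^2k_x)\,da$ equals $0$ for $x=e$ and $1$ for $x=u$.

Give $W$ the mechanism $1+\rho(w)h(a,c)$ in both tests. The density of $(C,W)$ is then $\omega_0(w)$ in $\tau_0$ and $\omega_1(w)$ in $\tau_1$. So the joint density has the required form, with $\beta=1$ and $\alpha=P_t\,(1+\rho h)/\omega$.

In all cases, $\alpha$ depends only on the label of $Z_A$ and $\beta$ only on the label of $Z_B$. Choosing first $\varepsilon$ and then $\delta$ small makes all of them, and $1+\rho h$, as close to $1$ as we wish, uniformly. The resulting laws of $(A,B,C,W)$ respect $\mathsf{II}$.

**Step 3: adding $Z_A$ and $Z_B$.** Write $\zeta_\lambda$ for the densities of $Z_A$, and $\alpha_\lambda$ for the corresponding kernels from Step 2.

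The reference densities have linearly independent Fourier transforms. Hence there are finite linear combinations $\gamma_\lambda$ of sines and cosines such that $\int\gamma_\lambda\zeta_{\lambda'}=\mathbf 1[\lambda=\lambda']$ for these densities. For nearby densities, this matrix of integrals is close to the identity. Multiplying by its inverse restores the equations. So for all small $\delta$, we obtain such functions with $\sum_\lambda\sup|\gamma_\lambda|$ bounded by a fixed constant.

Give $A$ the single mechanism
$$\kappa(a\mid\xi,c,w)=1+\sum_\lambda\gamma_\lambda(\xi)\big(\alpha_\lambda(a\mid c,w)-1\big),$$
where $\xi$ is the value of $Z_A$. It is normalized, and it is positive once the $\alpha_\lambda$ are close enough to $1$. Moreover, $\int\kappa\,\zeta_\lambda\,d\xi=\alpha_\lambda$. Define the mechanism of $B$ likewise.

This is a model of $\mathsf I$ whose laws of $(A,B,C,W)$ are those of Step 2. Given $(A,B,C,W)$, the variables $Z_A,Z_B$ are independent. The conditional density of $Z_A$ is $\zeta_\lambda\kappa/\alpha_\lambda$, which depends only on its label and its parents in $\mathsf{II}$. The same holds for $Z_B$. So the family is also a model of $\mathsf{II}$. All formulas above preserve analyticity. $\square$

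### A.3 Tags - Proof of Proposition 3

The following lemma is the argument behind [13, Lemma 2] and [1, Prop. 5].

**Lemma 1.** *Suppose an equivalence $\phi$ preserves $S$ and $S\cup\{V\}$, where $V\notin S$. If $V$ is independent of $S$ in some environment, in both models, then $\phi$ preserves $\{V\}$.*

*Proof.* The maps $\phi_V(v_S,\cdot)$ are diffeomorphisms of $\mathbb R$, all with the same orientation. By independence, almost every one of them pushes the law of $V$ to the law of $\hat V$. Only one monotone map with that orientation does so. Continuity extends the conclusion to every $v_S$. $\square$

*Proof of (a).* Fix $j$ and put $F=S_j\cup\{Y_j\}$. Compare its calibration environments with environment $0$. The log-ratios $r_l$ and $\hat r_l$ of the two models depend only on $F$. The Jacobians cancel, so $r_l=\hat r_l\circ\phi$.

By Assumption 1(b), on a dense set,
$$\mathrm{span}\{dv_i:i\in F\}=\mathrm{span}\{dr_l\}\subseteq\mathrm{span}\{d\phi_i:i\in F\}.$$
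The dimensions agree, so the spans are equal. By continuity, $\phi$ preserves $F$.

For $j\ne*$, the set $S_j$ is the intersection of the families of $Y_j$ and $Y_*$. The set $S_*$ is the union of these $S_j$. Hence $\phi$ is aligned.

*Proof of (b).* Fix $j$. Let $F^1,F^2$ be the families of the two copies of $Y_j$, and put $F=F^1\cup F^2$. Each has at most seven elements, so Assumption 1(b) applies with $n\le2(7+28)=70$. As above, $\phi$ preserves $F$.

Let $\psi=\phi_F^{-1}$. Each $r_l\circ\psi=\hat r_l$ is a function of $F^1$ plus a function of $F^2$. For $i\in F^1$ and $i'\in F^2$, it follows that
$$(\partial_i\psi)^{\mathsf T}\,\nabla^2r_l\,(\partial_{i'}\psi)+\nabla r_l\cdot\partial_i\partial_{i'}\psi=0.$$
The Hessians $\nabla^2r_l$ are block diagonal. By Assumption 1(b), on a dense set we have $(\partial_i\psi)^{\mathsf T}H(\partial_{i'}\psi)=0$ for every symmetric block-diagonal matrix $H$.

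For nonzero vectors $a,b$, the matrix $H=ab^{\mathsf T}+ba^{\mathsf T}$ satisfies $a^{\mathsf T}Hb>0$. So, within each block, one of $\partial_i\psi$ and $\partial_{i'}\psi$ vanishes. This holds for all $i,i'$, so each block row of $D\psi$ contains a zero block. Invertibility forces $D\psi$ to be block diagonal or block antidiagonal.

These two conditions are closed and mutually exclusive. Since $\mathbb R^F$ is connected, one of them holds everywhere.

The alternative must be the same for $j$ and for $*$. Otherwise, a coordinate of $\phi$ indexed in $S_j$ would depend only on the first summand and only on the second, and would be constant. The families cover each summand, so $\phi$ splits as claimed. Each factor is aligned by the last paragraph of (a).

*Proof of (c).* Apply Lemma 1 to $S_j$ and $Y_j$ in the $c$-th cut environment. $\square$

### A.4 Known diagram - Proof of Theorem 1

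*Proof of (i).* Apply Prop. 3(b). If the summands stay in place, narrow tagging and Prop. 3(c) show that $\phi$ is elementwise.

Suppose they are exchanged. Each factor acts coordinatewise on the core, and coordinatewise diffeomorphisms preserve the models of any design. So the core of each true summand is a model of both $\mathsf I$ and $\mathsf{II}$. By Prop. 1, it has the same law in environments $0$ and $1$. The tag labels also agree in these environments. Hence $p^0=p^1$, contrary to Assumption 1(a).

For (ii), we need random mechanisms. The *$m$-jet* of a function is its vector of derivatives of orders $0$ to $m$.

**Lemma 2.** *Let $\nu$ be the standard normal density, and let $\delta>0$ and $q\ge0$. There is a random analytic conditional density $p(y\mid s)$, $s\in\mathbb R^q$, with $|\log(p/\nu)|<\delta$ and with a smooth conditional distribution function, such that every $m$-jet of $\log p$ at the origin has an absolutely continuous law.*

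*Proof.* Let $g$ range over the real and imaginary parts of
$$e^{ia\cdot s}\big(e^{iby}-e^{-b^2/2}\big),\qquad(a,b)\in\mathbb Z^{q+1}.$$
Each satisfies $\int g\,\nu\,dy=0$. Put $p=\nu\,(1+\sum_g c_g\,g)$. The coefficients are independent and uniform on intervals centered at zero, of length $\delta'e^{-|a|^2-b^2}$. The series is entire, and each of its derivatives is bounded on the real domain. For small $\delta'$, this gives all the claims except the one about jets.

A linear functional on $m$-jets sends $e^{i(a\cdot s+by)}$ to a polynomial $Q(a,b)$, which determines the functional. If the functional annihilates every $g$, then $Q(a,b)=e^{-b^2/2}Q(a,0)$ at all integer points. Letting $b\to\infty$ shows that $Q=0$.

So the $m$-jets of finitely many $g$ span the jet space. Conditioning on the other coefficients shows that the jet of $p/\nu$ is absolutely continuous. Passing to the jet of $\log p$ is a diffeomorphism. $\square$

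*Proof of (ii).* Fix analytic reference densities as in Prop. 2, with $\omega_0=\nu$. In each summand, draw $\omega_1$ from Lemma 2 and complete the core by Prop. 2. Draw every tag mechanism from Lemma 2, with $q=0$ for perfect labels. All draws are independent. The result is an analytic model of $\mathcal D_u$.

**The model is almost surely locally generic.** Fix $m$. Let $\mathcal L$ be the linear space of $m$-jets of $(\log(p^k/p^0))_k$ obtained when the log-mechanisms are arbitrary smooth functions of their arguments. It contains the jet of every model at every point. Let $\mathcal L_0\subseteq\mathcal L$ be the subspace contributed by the tags. Let $J$ be the jet of our random model at the origin.

The core contributes nothing to $\log(p^k/p^0)$ in calibration and cut environments. In a core environment $k\ne0,1$, the core of each summand contributes a function of $S_*$. The label of $Y_*$ used only in $k$ can reproduce this contribution.

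So $\mathcal L/\mathcal L_0$ is spanned by the contributions to $\log(p^1/p^0)$ of one function of each copy of $W$. The class of $J$ in this quotient is a surjective affine image of the jets of the two functions $\log\omega_1$. It is therefore absolutely continuous.

Given these two functions, the tag mechanisms make $J$ absolutely continuous on its coset of $\mathcal L_0$. Hence $J$ is absolutely continuous on $\mathcal L$.

Almost surely, then, every rational polynomial that is not identically zero on $\mathcal L$ is nonzero at $J$. By analyticity, its value on our model is nonzero at almost every point. Taking all $m$ proves the claim.

**The model is not identified.** Each core is a model of both $\mathsf I$ and $\mathsf{II}$. In each summand, replace $Y_j$ by
$$\hat Y_j=\Phi^{-1}\big(F_j(Y_j\mid S_j)\big),$$
where $F_j$ is its conditional distribution function in the cut environment in which its label is soft.

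The new tag is independent of its parents in that environment. Tags have no children, and equal labels still have equal mechanisms. So the replacement exchanges the indices $c=1$ and $c=2$. Exchanging the summands now gives a model of $\mathcal D_u$.

The only learned coordinate that depends on $Y_j$ is $\hat Y_j$. Almost surely $F_j$ depends on $S_j$, so $Y_j$ is not recovered. $\square$

### A.5 Uncertain diagrams - Proofs of Theorems 2 and 3

*Proof of Thm. 2(i).* By Prop. 3(a), any equivalence $\phi$ to a model of either design is aligned. It therefore preserves each of $C,W,Z_A,Z_B$, as well as $S_A$ and $S_B$.

If the second model belongs to $\mathcal T_u$, Lemma 1 shows that $\phi$ preserves $\{A\}$ and $\{B\}$. With Prop. 3(c), $\phi$ is elementwise.

Suppose the second model belongs to $\mathcal T'_u$. In the true model, $A$ and $B$ are independent roots with unchanging laws. So $\hat A$ has an unchanging mechanism given $(\hat Z_A,\hat C,\hat W)$, and $\hat B$ has one given $(\hat Z_B,\hat C,\hat W)$, with independent noises. The learned core is thus a model of $\mathsf I$ as well as of $\mathsf{II}$. Prop. 1 gives $\hat p^0=\hat p^1$. Hence $p^0=p^1$, a contradiction.

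*Proof of Thm. 2(ii).* Take the open set of models whose root densities for $C,W,Z_A,Z_B$ satisfy the bound of Prop. 2 strictly. That proposition supplies mechanisms for $A$ and $B$.

Replace $A$ by the increasing function of $A$, depending on $(Z_A,C,W)$, that has the supplied conditional density. Do the same for $B$. These maps are smooth because the supplied mechanisms are trigonometric polynomials in the child variable with smooth coefficients.

The new core is a model of $\mathsf{II}$. The transformation preserves every $S_j$, so the tags keep their parent sets and labels. We obtain a model of $\mathcal T'_u$.

Only $\hat A$ depends on $A$. It is not a function of $A$ alone, because it is dependent on $C$ in the environments of type $r_B$. $\square$

*Proof of Thm. 3.* In $\mathsf I_{00}$, all six variables are independent and only $Z_A,Z_B$ change. Every model of $\mathrm{Wid}_1(\mathsf I_{00})$ is therefore a model of both $\mathcal T_u$ and $\mathcal T'_u$. This proves the containment.

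For (i), Assumption 1(a) implies that the first summand has $p^0\ne p^1$. By Prop. 3(b), an aligned equivalence maps that summand to a model of $\mathcal T_u$ or of $\mathcal T'_u$. The proof of Thm. 2(i) uses only these two facts. It excludes the second case and shows that the map is elementwise in the first.

For (ii), take the first summand in the open set of Thm. 2(ii), and let the second be arbitrary. Transform the first into a model of $\mathcal T'_u$, regard the second as a model of $\mathcal T_u$, and exchange them. $\square$

### A.6 Proofs of Corollaries 1 and 2

By Thm. 1, $\mathcal D_u$ is identifiable exactly when $u$ dies. An enumeration of the identifiable designs would enumerate the dying words, contrary to Fact 1. An algorithm for the CDM would provide such an enumeration. So would a sound and complete calculus, because identifiability is a finite conjunction of ID statements.

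Assumption 1 is generic, and a nonempty open set is not meagre (Remark 2). So in the instances of Thms. 2 and 3, each question of Cor. 2 has a positive answer exactly when $u$ dies. $\square$

## B Related Work Discussion

**Undecidability.** Conditional independence implication is undecidable [15, 16]. The closest earlier result is due to C. T. Li [17], who showed that the independences implied jointly by two Bayesian network structures are undecidable. The idea of imposing two structures on the same variables appears there.

Those reductions use discrete variables, functional dependence, and a growing number of nodes. Here positivity rules out functional dependence and the graph is fixed, so the relations are carried by mechanism labels and conditional expectation operators. Those results also do not address unknown mixing or generic models. The link between partial multiplication tables and word problems goes back to Evans [18].

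**Disentanglement.** The derivative comparisons in Prop. 3 adapt arguments from [4, 6] and [1, Props. 3 and 4]. The changes of variables through conditional distribution functions are the Darmois construction used in [14].

## C Frequently Asked Questions

**Q1. Are the counterexamples fine-tuned?**

In Thm. 1, the likelihood ratios are locally generic, but the core is not faithful to its graph. The completeness proofs in [2, 3] also allow unfaithful counterexamples, and [1] does not assume faithfulness. In Thms. 2 and 3, the counterexamples fill an open set of models of the true design. No assumption that holds on a dense set of those models excludes them.

**Q2. What if different labels must give different conditional densities?**

Cor. 1 still holds. Consider the finitely many designs obtained from $\mathcal D_u$ by merging core labels while keeping environments $0$ and $1$ different. Mark a merged label perfect if any of its parts is perfect. If $u$ dies, the proof of Thm. 1(i) applies to all these designs.

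If $u$ survives, the two random cores in A.4 are independent and identically distributed. With positive probability, they have the same pattern of equal mechanisms in both $\mathsf I$ and $\mathsf{II}$. Merging labels according to this pattern gives a counterexample in which both models obey the stricter convention. So $u$ dies exactly when all the merged designs are identifiable, and the enumeration argument is unchanged.

**Q3. What about confounding and multiple domains?**

The designs used here are special cases of the inputs of [1]. A complete procedure for non-Markovian, multi-domain inputs would solve them as well, so no such procedure exists.
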